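# Hybrid Proximal Methods under Solvability Alone: A Characterization of Ordering Cones in Vector Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper determines when a convex vector optimization problem, with or without an auxiliary monotone variational inequality, can be solved iteratively under the sole assumption that a solution exists. The objectives are locally Lipschitz mappings from a separable Hilbert space $X$, $\dim X\ge4$, to a separable Banach space $Y$ ordered by a closed, convex, pointed cone with dense span. For weakly efficient points, or quasi-relative minimizers when the cone has no interior, such a method exists if and only if the cone has nonempty interior and the adjoint of every bounded operator from $X$ to $Y$ maps bounded parts of the dual cone into compact sets. For proper efficiency with respect to a fixed base, the compactness condition alone is necessary and sufficient. Sufficiency is proved by a strongly convergent conceptual hybrid proximal algorithm. Necessity holds against all Borel measurable methods, even randomized ones, and already for linear objectives.

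**Keywords** Vector optimization · Hybrid proximal algorithms · Variational inequalities · Relative Pareto minimizers · Compact operators · Borel selections

## 1 Introduction and Overview

In scalar convex minimization, the proximal point method with a constant parameter converges weakly whenever a minimizer exists [2], and hybrid variants converge strongly [3]. We first recall how far this has been carried over to vector optimization, and then describe the ordered spaces in which it has a full counterpart.

Let $F$ be a $C$-convex mapping from a Hilbert space $X$ to a Banach space $Y$ ordered by a cone $C$. Bonnel, Iusem and Svaiter [4] take as the next iterate a weakly efficient point of a quadratic regularization of $F$ on the set $\{x\mid F(x)\preceq_C F(x_n)\}$. They prove weak convergence when $\operatorname{int}C\neq\emptyset$ and the initial section is *$C$-complete*, that is, every decreasing sequence of values starting at $F(x_0)$ is bounded below by a value of $F$. Approximate versions appear in [5], and completeness is still used in recent work [6].

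Ceng, Mordukhovich and Yao [1] combined this scheme with extragradient steps in order to

$$\text{find } x\in VO(\Omega,F)\cap VI(\Omega,A).\tag{1}$$

Here $VO(\Omega,F)$ is the weakly efficient set of $F$ on a closed convex set $\Omega$, and $VI(\Omega,A)$ is the solution set of a monotone variational inequality. Besides solvability of (1), they impose a quasicompleteness assumption (A): every solution must lie below every descent sequence starting at $x_0$. They also propose extending their algorithms to cones with empty interior, such as the positive cones of the Lebesgue spaces, and point to the relative Pareto minimizers of Bao and Mordukhovich [7]. Hybrid algorithms for Pareto efficient points that need no interior were subsequently developed in [8].

Two questions arise. Is solvability alone enough for some method to converge? If so, can the interior be dispensed with? Both answers involve the following condition, in which $C^+$ is the dual cone and $\mathbb B^*$ is the closed unit ball of $Y^*$:

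**(K)** *For every bounded linear operator $T:X\to Y$, the set $T^*(C^+\cap\mathbb B^*)$ is norm compact.*

Suppose that $X$ and $Y$ are separable, $\dim X\ge4$, $C$ is closed, convex and pointed with dense span, and the objectives are locally Lipschitz. Our main result, Theorem 6.1, is the following classification.

| Solution concept | A method converging on all solvable problems exists |
|---|---|
| weak, quasi-relative or intrinsic relative minimizers | if and only if $\operatorname{int}C\ne\emptyset$ and (K) holds |
| properly efficient points for a fixed base of $C$ | if and only if (K) holds |
| Pareto efficient points, $\dim Y\ge3$ | never |

In the affirmative cases one deterministic algorithm converges strongly from every starting point. In the other cases we construct problems with a fixed linear objective and a feasible set depending on one real parameter. Every method whose iterates are Borel functions of this parameter fails to converge, even weakly, to a solution of some solvable member of the family. Randomization does not help. This happens with $A=0$, and also on bounded sets with $A$ constant and the solution unique.

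Condition (K) is automatic if $X$ or $Y$ is finite-dimensional. In the setting of [1, 4] it is a real restriction. For infinite-dimensional $X$, it fails for $C[0,1]$ with the pointwise order, although that cone has interior points. For normal cones in $\ell^r$ it holds exactly when $r<2$. The classification also shows that, under solvability alone, relative interiors cannot replace the interior, whereas proper efficiency can.

To our knowledge neither this classification nor the role of (K) has appeared before, but several ingredients have. The cuts in our algorithm follow the outer approximation approach of [3, 9]. The rounding rule that stabilizes the multipliers is modelled on the Low Basis Theorem [10] and its uniform version [11]. Coding trees into attainment problems is a standard technique of descriptive set theory [12], used by Kaufman [13] for norm-attaining functionals. Attaching segments of semicontinuous length to a curved set, as in Sect. 5, is a classical way to prescribe the extreme points of a convex body. The averaging in Proposition 3.2 comes from the differentiability theory of Lipschitz mappings [14, Chap. 6].

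Section 2 contains definitions and two auxiliary results. Section 3 presents the algorithm. Sections 4 and 5 establish the necessity of (K) and of the nonempty interior, respectively. Section 6 gives the classification and examples.

## 2 Problem Formulation and Preliminaries

Throughout, $X$ is a separable real Hilbert space and $Y\ne\{0\}$ is a separable real Banach space. The cone $C\subset Y$ is closed, convex and pointed, and $C-C$ is dense in $Y$. We put
$$C^+:=\{z\in Y^*\mid\langle y,z\rangle\ge0\text{ for all }y\in C\}.$$
The symbols $P_\Omega$ and $I_\Omega$ denote the metric projection and the indicator function.

A *problem* is a triple $(\Omega,F,A)$. The set $\Omega\subset X$ is nonempty, closed and convex. The mapping $F:\Omega\to Y$ is $C$-convex, meaning that $f_z:=\langle F(\cdot),z\rangle$ is convex for all $z\in C^+$. The mapping $A:\Omega\to X$ is monotone and continuous, and
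$$VI(\Omega,A):=\{x\in\Omega\mid\langle Ax,u-x\rangle\ge0\text{ for all }u\in\Omega\}.$$

We use two kinds of solution concepts. A *domination set* is a nonempty set $D\subset C\setminus\{0\}$ such that $D+C\subset D$ and $\lambda D=D$ for all $\lambda>0$. A point $x\in\Omega$ is *$D$-minimal* if no $u\in\Omega$ satisfies $F(x)-F(u)\in D$.

The choice $D=C\setminus\{0\}$ gives Pareto efficiency. The relative minimizers of [7] correspond to the intrinsic relative interior $\operatorname{iri}C$, when it is nonempty, and to the quasi-relative interior, which here equals
$$\operatorname{qri}C=\{y\in C\mid\langle y,z\rangle>0\text{ for all }z\in C^+\setminus\{0\}\}.$$
The latter contains $\sum_k2^{-k}c_k$ for any dense sequence $\{c_k\}$ in the unit ball of $C$. Adding this point to a point of $D$ shows that every domination set meets $\operatorname{qri}C$. If $\operatorname{int}C\neq\emptyset$, both relative interiors equal $\operatorname{int}C$, and we obtain weak efficiency.

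For the second kind, fix $z^0\in C^+$ that is positive on $C\setminus\{0\}$. One may take $\sum_k2^{-k}z_k$ with $\{z_k\}$ weak\* dense in $C^+\cap\mathbb B^*$. We call $x$ *properly efficient* if it minimizes $f_z$ on $\Omega$ for some $z\in z^0+C^+$. This is the scalar description of Henig efficiency with respect to the base $\{c\in C\mid\langle c,z^0\rangle=1\}$; cf. [15]. Such points are $D$-minimal for every $D$.

Once a concept is chosen, a *solution* is a point of $VI(\Omega,A)$ that is optimal on $\Omega$ in that sense. For $A=0$ this is the plain vector optimization problem.

**Definition 2.1** (Families, Methods and Attainability) A *family* consists of a closed convex set $\mathbf\Omega\subset[0,1]\times X$ with nonempty slices $\Omega_p$, a locally Lipschitz $C$-convex mapping $F:X\to Y$, and a monotone continuous mapping $A:X\to X$. Write $S_p$ for the solution set of $(\Omega_p,F,A)$.

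A *method* is a sequence of jointly measurable mappings $x_n:[0,1]\times\Xi\to X$, where $\Xi$ is a probability space and $[0,1]$ and $X$ carry their Borel $\sigma$-algebras. It *succeeds* at $(p,\omega)$ if $\{x_n(p,\omega)\}$ is bounded and all its weak cluster points lie in $S_p$. Otherwise it *fails*.

A solution concept is *attainable* if every family admits a method that does not fail almost surely at any $p$ with $S_p\ne\emptyset$.

It is *strongly unattainable* if there are two families with bounded linear $F$, the first with $A=0$ and the second with $\mathbf\Omega$ bounded and $A$ constant, such that in each of them:

- the set $\{p\mid S_p\ne\emptyset\}$ is not Borel;
- every method fails almost surely at some $p$ for which $S_p$ is a half-line (first family) or a single point (second family).

A method may use complete knowledge of the family. It may also use exact solutions of subproblems, tests and inner limits, provided that these operations are Borel.

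The first auxiliary result is a standard property of Mosco convergence.

**Proposition 2.2** (Stability of Minimizers) *Let $h_n,h:X\to\mathbb R\cup\{\infty\}$ be proper, lower semicontinuous and strongly convex with modulus one. Suppose that:*

(i) *$h(u)\le\liminf_k h_{n_k}(u_k)$ whenever $n_k\uparrow\infty$ and $u_k\rightharpoonup u$;*

(ii) *every $u\in\operatorname{dom}h$ is the strong limit of points $u_n$ with $h_n(u_n)\to h(u)$.*

*Then the minimizers $a_n$ of $h_n$ converge strongly to the minimizer $a$ of $h$, and $h_n(a_n)\to h(a)$.*

*Proof* Take $u_n\to a$ as in (ii), and suppose that $\|a_n-u_n\|\ge\delta>0$ along a subsequence. The point $b_n\in[u_n,a_n]$ at distance $\delta$ from $u_n$ satisfies $h_n(b_n)\le h_n(u_n)$. Hence
$$h_n\big(\tfrac12(u_n+b_n)\big)\le h_n(u_n)-\delta^2/8.$$
By (i), a weak cluster point of these midpoints has $h$-value below $h(a)$, which is impossible. Thus $a_n\to a$. Convergence of the values follows from (i) and $h_n(a_n)\le h_n(u_n)$. □

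Let $\mathcal N:=\mathbb N^{\mathbb N}$, where $\mathbb N=\{0,1,\dots\}$, and let $\alpha|k$ be the initial segment of $\alpha\in\mathcal N$ of length $k$. Identify the ternary Cantor set $\Delta\subset[0,1]$ homeomorphically with the space of all sets of finite sequences from $\mathbb N$, in the product topology. The set
$$R:=\{(p,\alpha)\in\Delta\times\mathcal N\mid\alpha|k\in p\text{ for all }k\}$$
is closed in $\Delta\times\mathcal N$. Its sections are denoted by $R_p$.

We need the following facts about Polish spaces [12, Theorems 13.6, 13.7, 15.1, 22.4 and 27.1].

- (D1) Every uncountable Borel set contains a homeomorphic copy of $\Delta$.
- (D2) Every Borel set is a continuous injective image of a closed subset of $\mathcal N$.
- (D3) Continuous injections map Borel sets to Borel sets.
- (D4) No single class of the Borel hierarchy contains all Borel subsets of $\mathcal N$.
- (D5) The trees on $\mathbb N$ with an infinite branch form a non-Borel set. Hence $\{p\mid R_p\ne\emptyset\}$ is not Borel.

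**Proposition 2.3** (An Obstruction to Convergence) *Let $X=X_0\times\mathbb R$ and $\emptyset\ne J\subset\mathbb R$. Let $\kappa:R\to X_0$ be continuous, with $\kappa(p,\cdot)$ injective for each $p$. Suppose that*
$$S_p=\{\kappa(p,\alpha)\mid\alpha\in R_p\}\times J,\qquad p\in\Delta.\tag{2}$$
*Then $\{p\in\Delta\mid S_p\ne\emptyset\}$ is not Borel, and every method fails almost surely at some $p\in\Delta$ for which $R_p$ is a singleton.*

*Proof* The first assertion is (D5). Suppose that a method violates the second, and let $\pi$ be the projection onto $X_0$.

The set $E$ of pairs $(p,\omega)$ for which $\pi x_n(p,\omega)$ converges weakly is measurable, since weak convergence means boundedness and convergence of countably many coordinates. The limit $\xi$ is measurable on $E$. By (D3), the set
$$\Gamma_1:=\{(p,\kappa(p,\alpha))\mid(p,\alpha)\in R,\ \alpha(0)=1\}$$
is Borel. By Fubini's theorem, so is
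$$\Lambda:=\big\{p\in\Delta\ \big|\ \Pr\{\omega\mid(p,\omega)\in E,\ (p,\xi(p,\omega))\in\Gamma_1\}>0\big\}.$$
If $R_p=\{\alpha\}$, success at $(p,\omega)$ forces $\pi x_n\rightharpoonup\kappa(p,\alpha)$. For such $p$ we therefore have $p\in\Lambda$ if and only if $\alpha(0)=1$.

Now let $B_1\subset\mathcal N$ be any Borel set, and let $B_0$ be its complement. By (D2), there are closed sets $E_i\subset\mathcal N$ and continuous bijections $g_i:E_i\to B_i$. The set
$$M:=\{(g_i(\beta),(i,\beta(0),\beta(1),\dots))\mid i\in\{0,1\},\ \beta\in E_i\}$$
is closed in $\mathcal N\times\mathcal N$. Each section $M_a$ is a single sequence, which begins with $1$ exactly when $a\in B_1$. Define
$$\theta(a):=\{\alpha|k\mid k\in\mathbb N,\ (b,\alpha)\in M,\ b|k=a|k\}\in\Delta.$$
Whether a sequence of length $k$ belongs to $\theta(a)$ depends only on $a|k$, so $\theta$ is continuous. Since $M$ is closed, $R_{\theta(a)}=M_a$. Hence $B_1=\theta^{-1}(\Lambda)$. Every Borel subset of $\mathcal N$ thus belongs to the Borel class of $\Lambda$, contrary to (D4). □

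## 3 Hybrid Proximal Algorithm with Multiplier Selection

Let $Z\subset C^+\setminus\{0\}$ be nonempty and weak\* closed, and put
$$S(Z):=VI(\Omega,A)\cap\bigcup_{z\in Z}\operatorname{argmin}_\Omega f_z.$$
For $Z=z^0+C^+$, this is the set of properly efficient solutions. For $e\in\operatorname{int}C$ and $Z=\{z\in C^+\mid\langle e,z\rangle=1\}$, it is the solution set of (1). Indeed, the weakly efficient points of a $C$-convex mapping are exactly the minimizers of the functions $f_z$ with $z\in C^+\setminus\{0\}$ [1, Proposition 2.1].

The algorithm accesses $F$ through mappings $G_z:\Omega\to X$, $z\in Z$, with two properties:

**(G1)** $G_z$ is monotone, and $VI(\Omega,G_z)=\operatorname{argmin}_\Omega f_z$.

**(G2)** $G_{z_n}u_n\to G_zu$ strongly whenever $u_n\to u$ in $\Omega$ and $z_n\to z$ weak\* in $Z$.

Fix a metric on $Y^*$ that induces the weak\* topology on bounded sets, and divide $Z$ into *cells* as follows. The cells of level $0$ are the nonempty sets $Z^j:=Z\cap j\mathbb B^*$, $j\in\mathbb N$. Each cell of level $k$ is written as a finite ordered union of nonempty weak\* compact sets of diameter at most $2^{-k}$. These are its *children*, and they have level $k+1$.

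We also need two exogenous sequences: positive tolerances $\varepsilon_n\to0$, and steps $\lambda_n\in(0,1]$ among which each number $1/k$, $k\geq1$, occurs infinitely often.

**Algorithm 1**

*Initialization:* Choose any $x_0\in X$, and let $\mathcal B_1$ be the empty list.

*Iterative Step:* Given a finite list $\mathcal B_n$ of points of $\Omega$, $n\ge1$, define
$$\Phi_n(z,x):=\|x-x_0\|^2+n\sum_{q\in\mathcal B_n}\big(\langle G_zq,x-q\rangle_++\langle Aq,x-q\rangle_+\big),$$
where $t_+=\max\{t,0\}$. For a cell $Q$, let $\mu_n(Q)$ be the infimum of $\Phi_n$ on $Q\times\Omega$.

(a) Put $m_n:=\min_j\big(j+\lceil\mu_n(Z^j)\rceil\big)$, and let $Q_n^0:=Z^j$ for the least minimizing $j$.

(b) For $k=0,\dots,n-1$, let $Q_n^{k+1}$ be the first child $Q$ of $Q_n^k$ that minimizes $\lceil2^k\mu_n(Q)\rceil$.

(c) Choose $(z_n,x_n)\in Q_n^n\times\Omega$ with $\Phi_n(z_n,x_n)\le\mu_n(Q_n^n)+\varepsilon_n$.

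(d) Form $\mathcal B_{n+1}$ by appending the two points
$$x_n+\lambda_n\big(P_\Omega(x_n-G_{z_n}x_n)-x_n\big),\qquad x_n+\lambda_n\big(P_\Omega(x_n-Ax_n)-x_n\big).$$

**Theorem 3.1** (Strong Convergence under Solvability Alone) *Assume (G1) and (G2). Then Algorithm 1 is well defined, and $S(Z)\ne\emptyset$ if and only if $\{m_n\}$ is bounded. In that case $\{z_n\}$ converges weak\* to some $\bar z\in Z$, and $\{x_n\}$ converges strongly to a point of $VI(\Omega,A)\cap\operatorname{argmin}_\Omega f_{\bar z}$.*

Before the proof, we show how (K) supplies the mappings $G_z$, and why the descent constraint of [1, 4] has to be given up.

**Proposition 3.2** (Proximal and Gradient Realizations) *Assume (K). Then (G1) and (G2) hold in each of the following cases:*

(i) *$F:X\to Y$ is $C$-convex and locally Lipschitz, and*
$$G_zx:=x-\operatorname{argmin}_{u\in\Omega}\{f_z(u)+\tfrac12\|u-x\|^2\};$$

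(ii) *$F$ is $C$-convex on $\Omega$ and of class $C^1$ near $\Omega$, and $G_zx:=F'(x)^*z$.*

*Proof* In case (ii), (G1) is the usual optimality condition. If $z_n\to z$ weak\* in $C^+$, then $\{z_n\}$ is bounded, and $F'(x)^*z_n$ converges weakly within a norm compact set. Hence it converges strongly. Together with the continuity of $F'$, this gives (G2).

In case (i), the proximal mapping is nonexpansive and takes values in $\Omega$. Thus $G_z$ is monotone, and $P_\Omega(x-G_zx)$ is the proximal point of $x$. This gives (G1). Property (G2) follows from Proposition 2.2 once we prove
$$u_n\rightharpoonup u,\quad z_n\to z\ \text{weak* in }C^+\quad\Longrightarrow\quad f_z(u)\le\liminf_nf_{z_n}(u_n).\tag{3}$$

Let $\|z_n\|\le M$, and let $F$ be $L$-Lipschitz on the open ball $B(u,2\delta)$. Choose $\tau\in(0,1]$ so that $u_n':=u+\tau(u_n-u)\in B(u,\delta)$ for all $n$. By convexity,
$$f_{z_n}(u_n')-f_{z_n}(u)\le\tau\big(f_{z_n}(u_n)-f_{z_n}(u)\big).$$
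Since $f_{z_n}(u)\to f_z(u)$, it suffices to show that the left-hand side has nonnegative lower limit.

Let $\{b_i\}_{i\geq1}$ be an orthonormal basis of $X$, and let $X_k$ be the span of its first $k$ vectors. Let $t_i$ be independent random variables with a smooth density supported in $[-1,1]$. For $0<\eta<\delta$, put
$$F_\eta(v):=\mathbb E\,F\Big(v+\eta\sum_i2^{-i}t_ib_i\Big),\qquad v\in B(u,\delta).$$
This mapping is $C$-convex and $L$-Lipschitz, and $\|F_\eta-F\|\le L\eta$. Its restriction to $u+X_k$ is a convolution with a smooth kernel, so it is differentiable at $u$. These derivatives extend one another and have norm at most $L$. They therefore define a bounded operator $T:X\to Y$.

By convexity,
$$\langle F_\eta(v)-F_\eta(u),z_n\rangle\ge\langle T^*z_n,v-u\rangle$$
for $v\in B(u,\delta)\cap(u+X_k)$, and by density for all $v\in B(u,\delta)$. Consequently,
$$f_{z_n}(u_n')-f_{z_n}(u)\ge\langle T^*z_n,u_n'-u\rangle-2LM\eta.$$
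By (K), the vectors $T^*z_n$ lie in a norm compact set, while $u_n'-u\rightharpoonup0$. Hence the inner product tends to zero. Letting $\eta\downarrow0$ proves (3). □

**Example 3.3** (Failure of Descent) Let $X=Y=\mathbb R^2$, $C=\mathbb R^2_+$, $\Omega=\mathbb R\times[0,\infty)$, $A=0$, and
$$F(t,s):=\Big(\frac{t^2}{1+s}+t,\ \frac{t^2}{1+s}-t\Big).$$
Points with $t\ne0$ are improved by increasing $s$, while points with $t=0$ minimize the sum of the objectives. So every solution has value $(0,0)$. Since $F(\frac12,0)=(\frac34,-\frac14)$, no descent sequence from $(\frac12,0)$ converges to a solution. Theorem 3.1 nevertheless applies.

*Proof of Theorem 3.1* The proof has four steps.

**Step 1:** *Basic estimates.* The numbers $\mu_n(Q)$ are finite, nonnegative and nondecreasing in $n$. In particular, all choices in the algorithm are possible.

Let $x^*\in S(Z)$ have a multiplier $z^*\in Z^j$. For $B\in\{G_{z^*},A\}$ and $q\in\Omega$, monotonicity gives
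$$\langle Bq,x^*-q\rangle\le\langle Bx^*,x^*-q\rangle\le0.$$
Hence $m_n\le j+\lceil\|x^*-x_0\|^2\rceil$ for all $n$. From now on we assume only that $m_n\le m$ for all $n$.

The value of a cell is the least value of its children. Rule (b) therefore gives $\mu_n(Q_n^{k+1})\le\mu_n(Q_n^k)+2^{-k}$. It follows that, for $0\le k\le n$,
$$\mu_n(Q_n^k)\le m+2,\qquad\Phi_n(z_n,x_n)\le\mu_n(Q_n^k)+2^{1-k}+\varepsilon_n.\tag{4}$$

**Step 2:** *Stabilization of the cells.* Consider finitely many nondecreasing integer sequences whose minimum is bounded. Each of them is eventually constant or tends to infinity, and at least one is eventually constant. So the first index attaining the minimum is eventually constant.

This applies to (a), where only $j\le m$ can be selected. By (4) and induction on $k$, it also applies to each choice in (b). Thus for every $k$ there is a cell $Q^k$ with $Q_n^k=Q^k$ for all large $n$. These nested compact sets shrink to a point $\bar z\in Z$, and $z_n\to\bar z$ weak\*.

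**Step 3:** *Strong convergence.* Consider the closed convex set
$$H:=\Big\{x\in\Omega\ \Big|\ \langle G_{\bar z}q,x-q\rangle\le0,\ \langle Aq,x-q\rangle\le0\ \text{ for all }q\in\bigcup_n\mathcal B_n\Big\}.$$
By (4), $\{x_n\}$ is bounded. Moreover, for each listed point $q$, both $\langle G_{z_n}q,x_n-q\rangle_+$ and $\langle Aq,x_n-q\rangle_+$ are $O(1/n)$. Since $G_{z_n}q\to G_{\bar z}q$ strongly, all weak cluster points of $\{x_n\}$ lie in $H$. In particular, $H\neq\emptyset$.

Put $\bar x:=P_Hx_0$. Then $\mu_n(Q^k)\le\Phi_n(\bar z,\bar x)=\|\bar x-x_0\|^2$. Letting first $n\to\infty$ and then $k\to\infty$ in (4), we obtain
$$\limsup_n\|x_n-x_0\|\le\|\bar x-x_0\|.$$
Hence $\bar x$ is the only weak cluster point, and $\|x_n-x_0\|\to\|\bar x-x_0\|$. Therefore $x_n\to\bar x$ strongly.

**Step 4:** *Optimality of the limit.* Let $B\in\{G_{\bar z},A\}$ and $\bar y:=P_\Omega(\bar x-B\bar x)$. Along the indices with $\lambda_n=1/k$, the corresponding points appended in (d) converge to $q_k:=\bar x+(\bar y-\bar x)/k$. Since $\bar x\in H$ and $B$ is continuous, $\langle Bq_k,\bar x-\bar y\rangle\le0$. Letting $k\to\infty$ and using the projection inequality gives
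$$\|\bar x-\bar y\|^2\le\langle B\bar x,\bar x-\bar y\rangle\le0.$$
Thus $\bar x\in VI(\Omega,B)$ for both choices of $B$. By (G1), $\bar x$ minimizes $f_{\bar z}$ on $\Omega$ and belongs to $S(Z)$. □

**Proposition 3.4** (Measurability) *Assume (K). For every family, Algorithm 1 with the mappings of Proposition 3.2(i) can be run so that $x_n$ and $m_n$ are Borel functions of $p$.*

*Proof* Let $p_k\to p$. Weak limits of points of $\Omega_{p_k}$ lie in $\Omega_p$. Conversely, each $u\in\Omega_p$ is a strong limit of points of $\Omega_{p_k}$: take convex combinations of $u$ with a fixed point of $\Omega_0$ or of $\Omega_1$.

By (3) and Proposition 2.2, the points $G_zx$ and $P_{\Omega_p}x$ depend continuously on $(p,z,x)$ for $z$ in any cell. By the same proposition, the minimum and the minimizer of $\Phi_n(z,\cdot)$ on $\Omega_p$ depend continuously on $(p,z,\mathcal B_n)$.

Fix a dense sequence in each cell. Then $\mu_n(Q)$ is an infimum of countably many continuous functions of $(p,\mathcal B_n)$. In (c), take the first admissible $z_n$ from the dense sequence, and take the exact minimizer as $x_n$. The assertion follows by induction on $n$. □

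## 4 Necessity of the Compactness Condition

We now show that (K) is needed even when $C$ has interior points. The constructions use the following convex functions.

**Proposition 4.1** (Convex Functions with Prescribed Attainment) *Let $U_1,U_2,\dots$ be open balls in a Hilbert space $H$. There are $C^1$ functions $\beta_i\ge0$, positive exactly on $U_i$, with the following property. For every index set $I$, the series $\chi:=\sum_{i\in I}\beta_i$ converges uniformly together with its gradient, and*
$$g(v,s):=\frac12\|v\|^2+\frac{\chi(v)^2}{1+s}\tag{5}$$
*is convex on $H\times[0,\infty)$.*

*Proof* For $U_i=B(c_i,r_i)$, put $\beta_i(v):=\delta_i(r_i^2-\|v-c_i\|^2)_+^3$. Choose $\delta_i>0$ so that $\beta_i$ and its first two derivatives are bounded by $2^{-i-1}$. Then $0\le\chi\le\frac12$, and $\nabla\chi$ is $\frac12$-Lipschitz. We have
$$g(v,s)=\max_{0\le\lambda\le1}\Big\{\frac12\|v\|^2+2\lambda\chi(v)-\lambda^2(1+s)\Big\},$$
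and each function in braces is convex in $(v,s)$. □

**Theorem 4.2** (Unattainability without Compactness) *If (K) fails, then proper efficiency is strongly unattainable, and so is $D$-minimality for every domination set $D$.*

*Proof* Fix $D$, a point $e\in D$, and an operator $T$ violating (K). The space $X$ is then infinite-dimensional, so we may use the isometric space $X\times\mathbb R\times\mathbb R$ as the decision space.

**Step 1:** *A noncompact convex set.* Put
$$Z_1:=z^0+(C^+\cap\mathbb B^*),\qquad Z':=\{z/\langle e,z\rangle\mid z\in Z_1\}.$$
On $Z_1$, the number $\langle e,z\rangle$ lies between two positive constants. Hence $Z'$ is weak\* compact. It is also convex, being a hyperplane section of the cone generated by $Z_1$.

So $W:=T^*Z'$ is bounded, closed and convex. It is not norm compact. Otherwise the closed set $T^*Z_1$ would be norm compact, and so would its translate $T^*(C^+\cap\mathbb B^*)$.

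**Step 2:** *A closed copy of $\mathcal N$ in $W$.* The intersection of $W$ with any ball centered in $W$ contains a homothetic copy of $W$. It is therefore not totally bounded.

We define open balls $U_\sigma=B(w_\sigma,\rho_\sigma)$, indexed by finite sequences $\sigma$, starting from any $w_\emptyset\in W$ and $\rho_\emptyset=1$. Given $U_\sigma$, choose $0<\rho'\le\rho_\sigma/4$ and points $w_{\sigma i}\in W\cap B(w_\sigma,\rho_\sigma/2)$, $i\in\mathbb N$, at mutual distances at least $3\rho'$. Put $\rho_{\sigma i}:=\rho'$. The closures of the balls $U_{\sigma i}$ lie in $U_\sigma$ and are at least $\rho'$ apart.

The mapping $\iota(\alpha):=\lim_kw_{\alpha|k}$ is a continuous injection of $\mathcal N$ into $W$. If $\iota(\alpha_n)$ converges, the separation of the balls shows successively that $\alpha_n(0),\alpha_n(1),\dots$ are eventually constant, so $\alpha_n$ converges. Therefore
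$$\Gamma:=\{(p,\iota(\alpha))\mid(p,\alpha)\in R\}$$
is closed in $H:=\mathbb R\times X$.

**Step 3:** *The family with $A=0$.* Write $H\setminus\Gamma$ as a countable union of open balls. Let $g$ be given by (5), using all these balls, so that $\chi$ vanishes exactly on $\Gamma$. Define
$$\mathbf\Omega:=\{(p,u,w,s)\mid p\in[0,1],\ s\ge0,\ w\ge g((p,u),s)\},\qquad F(u,w,s):=we-Tu.$$

Let $(u,w,s)\in\Omega_p$. If $w>g((p,u),s)$, we can lower $w$. If $(p,u)\notin\Gamma$, we can increase $s$ and then lower $w$. In both cases $F$ decreases by a positive multiple of $e$, so the point is neither $D$-minimal nor properly efficient.

In the remaining case $(p,u)\in\Gamma$ and $w=\frac12(p^2+\|u\|^2)$. Write $u=T^*z$ with $z\in Z'$. For all $(u',w',s')\in\Omega_p$,
$$f_z(u',w',s')=w'-\langle u,u'\rangle\ge\tfrac12p^2+\tfrac12\|u'\|^2-\langle u,u'\rangle\ge\tfrac12p^2-\tfrac12\|u\|^2=f_z(u,w,s).$$
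The point is thus properly efficient, and hence $D$-minimal. For both concepts, (2) holds with $J=[0,\infty)$ and
$$\kappa(p,\alpha)=\big(\iota(\alpha),\tfrac12(p^2+\|\iota(\alpha)\|^2)\big).$$

**Step 4:** *The bounded family.* Let $b$ bound the norms of the points of $W$. Add the constraints $\|u\|\le b$, $w\le b^2+2$ and $s\le1$, and take $A\equiv(0,0,1)$. Then $VI(\Omega_p,A)=\Omega_p\cap\{s=0\}$. For points with $s=0$, the improvements in Step 3 remain feasible. Hence (2) holds with the same $\kappa$ and $J=\{0\}$. Proposition 2.3 applies to both families. □

For methods that learn the objective through evaluations, no measurability assumption is needed. A *first-order procedure* knows $\Omega$. At each step it selects a query point $q\in\Omega$ and an iterate, as arbitrary functions of the previous answers, and then receives the answer $(F(q),F'(q))$.

**Theorem 4.3** (Characterization for First-Order Procedures) *Consider proper efficiency, or weak efficiency when $\operatorname{int}C\ne\emptyset$. Consider the problems with $A=0$ and $F$ of class $C^1$ near $\Omega$. A first-order procedure whose iterates converge weakly to a solution of every such solvable problem exists if and only if (K) holds.*

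*Proof* Under (K), use Algorithm 1 with Proposition 3.2(ii). It needs at most three queries per iteration.

Suppose that (K) fails, and keep $e,T,\iota,U_\sigma$ from the preceding proof. Apply Proposition 4.1 in $X$ to the balls $U_\sigma$ together with countably many balls whose union is $X\setminus\iota(\mathcal N)$. Let $\chi_*$ be the sum of the functions attached to the latter balls.

For $p\in\Delta$, let $\partial p$ be the set of sequences $\sigma\notin p$ all of whose proper initial segments belong to $p$. The function
$$\chi_p:=\chi_*+\sum_{\sigma\in\partial p}\beta_\sigma$$
vanishes exactly on $\iota(R_p)$. Let $g_p$ be the corresponding function (5), and put $F_p(u,s):=g_p(u,s)e-Tu$ on the fixed set $X\times[0,\infty)$. As in Step 3 above, the solution set is $\iota(R_p)\times[0,\infty)$.

The balls $U_\sigma$, $\sigma\in\partial p$, are disjoint, and both $\beta_\sigma$ and $\nabla\beta_\sigma$ vanish outside $U_\sigma$. So the answer to a fixed query $(u,s)$ is determined by which $\sigma\in\partial p$, if any, satisfies $u\in U_\sigma$. This divides $\Delta$ into countably many Borel sets.

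By induction, each iterate of any first-order procedure is constant on the members of a countable Borel partition of $\Delta$. It is therefore a Borel function of $p$, and Proposition 2.3 yields a solvable problem on which the procedure fails. □

## 5 Ordering Cones with Empty Interior

The obstruction for cones without interior already appears in finite dimensions. The next result transfers it to an arbitrary such cone.

**Proposition 5.1** (Sections Consisting of One Ray) *Let $\operatorname{int}C=\emptyset$ and $e\in\operatorname{qri}C$. Then there is a three-dimensional subspace $V\subset Y$ with $V\cap C=\mathbb R_+e$.*

*Proof* Take $y_k\to e$ with $y_k\notin C$. Separation gives unit functionals $z_k\in C^+$ with $\langle y_k,z_k\rangle<0$, and hence $\langle e,z_k\rangle\to0$. Every weak\* cluster point of $\{z_k\}$ lies in $C^+$ and vanishes at $e$, so it is zero. Thus $z_k\to0$ weak\*, and therefore uniformly on compact sets.

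Let $M\subset Y$ be nonempty and compact. If the closed set $C+M$ contained a ball $B(y,\rho)$, we would have
$$\langle y,z_k\rangle-\rho\ge\min_{v\in M}\langle v,z_k\rangle,$$
and hence $\rho\le0$ in the limit. It follows that $C+V'$ is meager for every finite-dimensional subspace $V'$.

By Baire's theorem, there is $a\notin(C+V')\cup(-C+V')$. Then $a\notin V'$ and $(V'+\mathbb Ra)\cap C=V'\cap C$. Apply this twice, starting from $V'=\mathbb Re$. □

**Theorem 5.2** (Unattainability of Relative and Pareto Minimizers) *Let $\dim X\ge4$.*

(i) *If $\operatorname{int}C=\emptyset$, then $D$-minimality is strongly unattainable for every domination set $D$.*

(ii) *If $\dim Y\ge3$, then Pareto efficiency is strongly unattainable.*

*Proof* In case (i), choose $e\in D\cap\operatorname{qri}C$ and take $V$ from Proposition 5.1. In case (ii), take any three-dimensional subspace $V$ containing some $e\in C\setminus\{0\}$.

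Identify $V$ with Euclidean $\mathbb R^3$ so that $\|e\|=1$, and put $C_0:=C\cap V$. For objectives with values in $V$, the concept in question is Pareto efficiency with respect to $C_0$. It suffices to construct the families in $\mathbb R^3\times\mathbb R$, which we regard as a subspace of $X$, with $F(y,s):=y$.

**Step 1:** *A Cantor set of degenerate normals.* The cone $C_0^+$ contains a unit interior point $a$ and does not contain $-a$. Every meridian from $a$ to $-a$ crosses its boundary, so the boundary contains uncountably many unit vectors $z$.

For each such $z$, the unit vectors of $C_0$ orthogonal to $z$ form a nonempty compact set. Its lexicographically least element is a Borel function of $z$. Apply (D1) to the graph of this function, and recall that $\Delta^2$ is homeomorphic to $\Delta$. We obtain unit vectors $z_t,c_t$, depending continuously on $t\in\Delta^2$, such that
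$$z_t\in C_0^+,\qquad c_t\in C_0,\qquad\langle c_t,z_t\rangle=0,\qquad t\mapsto z_t\text{ is injective}.$$

Put
$$y_t:=c_t-z_t,\qquad\ell_t(y):=1+\langle y,z_t\rangle,\qquad d(y):=\min_t\ell_t(y).$$
For $0\le\gamma\le1$,
$$\ell_t(y_{t'}-\gamma c_{t'})=\tfrac12\|z_t-z_{t'}\|^2+(1-\gamma)\langle c_{t'},z_t\rangle\ge0,\tag{6}$$
with equality exactly when $t=t'$.

Embed $\mathcal N$ in $\Delta$ as a $G_\delta$ set. Then $R=\bigcap_{k\ge1}O_k$ with $O_k$ open in $\Delta^2$. The function
$$\varphi:=\sum_{k\ge1}2^{-k}\mathbf 1_{\Delta^2\setminus O_k}$$
is upper semicontinuous, takes values in $[0,1]$, and vanishes exactly on $R$.

**Step 2:** *Increasing convex sets.* Let $p(t)$ be the first coordinate of $t$, and define the segments
$$I_k(t):=\Big\{(p(t),y_t-\gamma c_t)\ \Big|\ 0\le\gamma\le\tfrac k{k+1}\varphi(t)\Big\}.$$
By upper semicontinuity, $I_k:=\bigcup_tI_k(t)$ is compact. Define compact convex sets by $N_0:=\operatorname{conv}I_0$ and
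$$N_{k+1}:=\operatorname{conv}\Big(N_k\cup I_{k+1}\cup\{(p,y-2^{-k-1}d(y)e)\mid(p,y)\in N_k\}\Big).$$
We claim that, for all $k$ and $t$,
$$\ell_t\ge0\text{ on }N_k,\qquad\{(p,y)\in N_k\mid\ell_t(y)=0\}=I_k(t).\tag{7}$$

For $k=0$, this follows from (6). If it holds for $k$ and $(p,y)\in N_k$, then
$$\ell_t\big(y-2^{-k-1}d(y)e\big)\ge\tfrac12\ell_t(y)\geq0.$$
The left-hand side can vanish only if $\ell_t(y)=d(y)=0$, in which case the point is unmoved and lies in $I_k(t)$. Together with (6), this proves (7) for $k+1$.

Since $0\le d(y)\le1+\|y\|$ on $N_k$ and $\prod_k(1+2^{-k-1})<\infty$, the convex set $N:=\bigcup_kN_k$ is bounded. Since $0,1\in\Delta$, every slice of $N_0$ over $[0,1]$ is nonempty.

**Step 3:** *Efficient points of the slices.* Let $(p,y)\in N_k$. If $d(y)>0$, the point is dominated by $(p,y-2^{-k-1}d(y)e)\in N_{k+1}$.

If $d(y)=0$, then $(p,y)\in I_k(t)$ for some $t$, by (7). When $\varphi(t)>0$, the point is dominated by the far endpoint of $I_{k+1}(t)$. When $\varphi(t)=0$, we have $t\in R$ and $y=y_t$. In this case every $(p,y')\in N$ with $y-y'\in C_0$ satisfies $\ell_t(y')\le0$, and so $y'=y$ by (7).

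Thus the efficient points of the slice of $N$ at $p$ are exactly the points $y_{(p,\alpha)}$ with $\alpha\in R_p$. Every other point of $N_k$ in this slice is dominated by a point of $N_{k+1}$ in the same slice.

**Step 4:** *The two families.* Put
$$\mathbf\Omega:=\operatorname{conv}\bigcup_{k\ge0}\big(N_k\times[k,\infty)\big)\subset[0,1]\times\mathbb R^3\times\mathbb R.$$
Its projection along the last coordinate is $N$, and its part with $s=0$ is $N_0\times\{0\}$.

We check that $\mathbf\Omega$ is closed. The union above is closed, being locally finite. By Carathéodory's theorem, a sequence in $\mathbf\Omega$ converging to $(v,s)$ consists of convex combinations $\sum_{i=1}^6\theta_{n,i}(v_{n,i},s_{n,i})$ of points of the union. Along a subsequence, $\theta_{n,i}\to\theta_i$ and $v_{n,i}\to v_i$, and $s_{n,i}\to s_i<\infty$ whenever $\theta_i>0$. Then
$$v=\sum_{\theta_i>0}\theta_iv_i,\qquad s\ge\sum_{\theta_i>0}\theta_is_i.$$
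Since $\mathbf\Omega$ is stable under increasing $s$, it contains $(v,s)$.

For $A=0$, Step 3 gives (2) with $\kappa(p,\alpha)=y_{(p,\alpha)}$ and $J=[0,\infty)$. This $\kappa$ is continuous, and it is injective by (6).

For the bounded family, intersect $\mathbf\Omega$ with $\{s\le1\}$ and take $A\equiv(0,1)$. The variational inequality selects the points with $s=0$, while $N_1\times\{1\}$ remains feasible. Step 3 now gives (2) with $J=\{0\}$. Proposition 2.3 completes the proof. □

## 6 Characterization of the Ordering Cones

**Theorem 6.1** (Classification) *Let $X,Y,C$ be as in Sect. 2, with $\dim X\ge4$.*

(i) *Let $D=\operatorname{qri}C$, or $D=\operatorname{iri}C\ne\emptyset$. Then $D$-minimality is attainable if and only if $\operatorname{int}C\ne\emptyset$ and (K) holds.*

(ii) *Proper efficiency is attainable if and only if (K) holds.*

(iii) *Pareto efficiency is not attainable if $\dim Y\ge3$.*

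*In the attainable cases of (i) and (ii), Algorithm 1 converges strongly to a solution of every solvable problem with a locally Lipschitz $C$-convex objective $F:X\to Y$, and the solvable parameters of every family form a Borel set. In all the other cases listed, the concept is strongly unattainable.*

*Proof* In the affirmative cases, choose $Z$ as at the beginning of Sect. 3, and apply Theorem 3.1 with Propositions 3.2 and 3.4. The set of solvable parameters is $\{p\mid\sup_nm_n(p)<\infty\}$, which is Borel. The other cases are covered by Theorems 4.2 and 5.2. □

Suppose that $C$ is normal. By Krein's theorem [16], every $z\in Y^*$ is a difference of two elements of $C^+$ whose norms are at most a fixed multiple of $\|z\|$. By Schauder's theorem, (K) then says that every bounded operator from $X$ to $Y$ is compact.

**Corollary 6.2** (Classical Spaces) *Let $X$ be infinite-dimensional, and let $1\le r<\infty$.*

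(i) *For $C[0,1]$ with the pointwise order, weak efficiency is strongly unattainable.*

(ii) *For $\ell^r$ ordered by the cone $\{y\mid y_1\ge\|(y_2,y_3,\dots)\|_r\}$, weak efficiency is attainable if and only if $r<2$.*

(iii) *For $\ell^r$ and $L^r[0,1]$ with their natural orders, $D$-minimality is strongly unattainable for every $D$. Proper efficiency is attainable exactly for $\ell^r$ with $r<2$.*

*Proof* All these cones are normal. Those in (i) and (ii) have interior points, and those in (iii) do not. By Pitt's theorem, every bounded operator from $\ell^2$ to $\ell^r$ with $r<2$ is compact. The inclusion of $\ell^2$ in $\ell^r$ with $r\ge2$ is not compact, and $\ell^2$ embeds isomorphically in $C[0,1]$ and in every $L^r[0,1]$; see [17] for these facts. Now apply Theorem 6.1. □

**Remark 6.3** (The Assumptions of Earlier Convergence Theorems) In the bounded families of Theorem 4.2, every section is $C$-complete by weak compactness. The semicontinuity assumption (B) of [1] holds because $F$ is bounded and linear. So when $\operatorname{int}C\ne\emptyset$ and (K) fails, assumption (A) of [1, Theorem 3.1] cannot be replaced by the completeness of [4], whatever Borel method is used.

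**Remark 6.4** (Scope) Algorithm 1 is conceptual: it requires minimization over cells of multipliers, and no rate of convergence is claimed. The affirmative part of Theorem 6.1 concerns finite-valued locally Lipschitz objectives, a smaller class than the extended-valued positively lower semicontinuous mappings of [1]. The negative part applies to that larger class as well, since its objectives are linear.
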